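# A sharp convergence condition without gradient bounds for the lagged diffusivity iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact lagged diffusivity iteration for the five-point discretization of $-\operatorname{div}(\sigma(x,u)\nabla u)+g(x,u)=s$ with zero boundary values. The diffusivity is bounded, uniformly positive and Lipschitz in $u$, and the reaction term is uniformly monotone. We prove uniqueness and global convergence when $L\mathcal M\le 1$, where $L$ is a relative Lipschitz constant of $\sigma$ and $\mathcal M$ depends only on the data. Nothing is assumed about the iterates or about the gradient of the solution. If $L\mathcal M<1$, the exact iteration converges linearly with factor at most $L\mathcal M$. For spatially varying coefficients, the threshold and the factor are optimal on every mesh with at least $4\times4$ interior points. An analogue for the differential equation is also proved.

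**Key Words:** Nonlinear problems, lagged diffusivity, Hardy inequality, finite differences.

**AMS Classification:** 65H10, 65N06, 65N22

## 1 Introduction

This paper deals with the iterative solution of the quasilinear system

$$F(u)\equiv A(u)u+G(u)-s=0, \tag{1}$$

obtained by finite differences from a steady state reaction diffusion problem. The lagged diffusivity (Picard, Kačanov) iteration freezes $A$ at the current iterate and solves the remaining weakly nonlinear system up to a tolerance.

Galligani [2, Theorem 1], building on Meyer [8], proved its convergence when

$$\frac{\Lambda^2\beta^2}{2c\,\sigma_{\min}}<1. \tag{2}$$

Here $\Lambda$ and $\sigma_{\min}$ are a Lipschitz constant and a lower bound of the diffusivity, and $c$ is the monotonicity constant of the reaction. The number $\beta$ bounds difference quotients. It is a hypothesis of that theorem that all the iterates stay in a given ball and obey this bound, up to the tolerances. The method was extended to non-steady problems with convection in [7].

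Other analyses also pass through gradient bounds. List and Radu [6, Theorem 3.1] treat a related scheme for Richards' equation, assuming a bound for the gradient of the solution only. For $g=0$, rough coefficients and small data, Khrais and Verfürth [5, Theorem 4 and Remark 5] use a $W^{1,p}$ estimate, which in three dimensions requires a restriction on the contrast of $\sigma$. Some restriction is needed even for uniqueness of discrete solutions: see [1] and, for conditions on local differences of the solution, [9].

We show that no gradient bound is needed. In its simplest form, our condition is

$$L\,\max\frac{|s-g(\cdot,0)|}{c}\le 1, \tag{3}$$

where $L\le\Lambda/\sigma_{\min}$ is defined in (5) and $c$ may vary from point to point. This condition can be checked before any computation. It is unchanged when $\sigma$ is multiplied by a positive function of position, however rough.

Theorem 1 proves convergence under a more general form of (3). It also covers (2), with no hypothesis on the iterates, and so contains the theorem of [2]. Corollary 1 shows that, for small diffusion and linear reaction, only the jumps of the data matter. Theorem 2 shows that the constant $1$ in (3) cannot be increased. Theorem 3 treats the differential equation.

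Several of our tools are known: Hardy inequalities obtained from positive supersolutions (see [4] for graphs), Stampacchia's truncation method [10], and norms that depend on the iterate (e.g., [11]). The step that appears to be new is inequality (11), a contraction estimate with different norms on its two sides. Along the iteration these norms match exactly, so no constant is lost in changing from one to the next.

## 2 Statement of the problem

In the unit square $R$ we consider

$$-\operatorname{div}(\sigma(x,u)\nabla u)+g(x,u)=s(x)\quad\text{in }R,\qquad u=0\quad\text{on }\partial R. \tag{4}$$

We impose the following **Conditions** for all points $P\in\bar R$ and all real $t,t'$.

- (i) $0<\sigma_{\min}\le\sigma(P,t)\le\sigma_{\max}$ and $|\sigma(P,t)-\sigma(P,t')|\le\Lambda|t-t'|$.
- (ii) $g(P,\cdot)$ is continuous, and $(g(P,t)-g(P,t'))(t-t')\ge c_P(t-t')^2$ with $c_P\ge c>0$.

Suppose they are known only on an interval that contains $0$ and the values of the solution and of the iterates. One can then continue $\sigma$ by constants and $g$ linearly with slope $c_P$, without changing the constants.

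Let $L$ be the least number such that

$$|\sigma(P,t)-\sigma(P,t')|\le L\sqrt{\sigma(P,t)\,\sigma(P,t')}\;|t-t'| \tag{5}$$

for all $P,t,t'$. Put $\kappa=\sup_{P,t,t'}\sigma(P,t)/\sigma(P,t')$.

We use the scheme of [2]. Let $h=1/(N+1)$, let $R_h$ be the set of the $N^2$ interior mesh points, and let $\partial R_h$ be the set of boundary mesh points. The grid functions vanishing on $\partial R_h$ form a space $V$, which we identify with $\mathbb R^{N^2}$.

An *edge* $e$ is a pair of adjacent mesh points, at least one of them interior. Its right or upper end is $e^+$, and its other end is $e^-$. We set

$$D_eu=u_{e^+}-u_{e^-},\qquad a_e(v)=\sigma(e^+,v_{e^+}),$$

and, for $P\in R_h$,

$$(A(v)u)_P=h^{-2}\sum_{Q\sim P}a_{\{P,Q\}}(v)\,(u_P-u_Q),\qquad G(u)_P=g(P,u_P).$$

This defines system (1) on $V$. We also apply $A(v)$ to grid functions with nonzero boundary values.

We write $\|\cdot\|$ for the Euclidean norm, $\langle u,z\rangle=h^2\sum_{R_h}u_Pz_P$, and $\|\cdot\|_h=h\|\cdot\|$. Summation by parts gives

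$$\langle A(v)u,z\rangle=\sum_e a_e(v)\,D_eu\,D_ez\qquad(z\in V).$$

With $C=\operatorname{diag}(c_P)$, each $v\in V$ determines a norm on $V$:

$$\|z\|_v^2=\sum_e a_e(v)(D_ez)^2+\langle Cz,z\rangle .$$

Clearly $\sqrt c\,\|z\|_h\le\|z\|_v\le\sqrt\kappa\,\|z\|_w$ for all $v,w\in V$.

**Definition 1.** For a grid function $k$, not necessarily in $V$, let

$$M(k)=\max\Big\{\max_{P\in R_h}\frac{|s_P-g(P,k_P)|}{c_P},\ \max_{\partial R_h}|k|\Big\},\qquad \beta(k)=\max_e\frac{|D_ek|}{h}.$$

The *size of the data* is

$$\mathcal M=\inf_k\,\{M(k)+\ell\,\beta(k)\},\qquad \ell=\sqrt{\frac{\sigma_{\max}}{c}}\Big(11+3\log_+\frac{c}{\sigma_{\min}}\Big),$$

where $\log_+=\max(\log,0)$.

Every choice of $k$ gives an upper bound for $\mathcal M$. In particular, $k=0$ shows that (3) implies $L\mathcal M\le1$.

For $v\in V$, let $Tv\in V$ be the solution $u$ of

$$A(v)u+G(u)=s. \tag{6}$$

It exists and is unique, because (6) is the stationarity equation of a strongly convex function. The solutions of (1) are the fixed points of $T$.

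## 3 A Hardy inequality for the lagged problem

In this section $v\in V$ is fixed, and we write $A=A(v)$, $a_e=a_e(v)$. For a grid function $u$, let $[u]_v$ be the least nonnegative number such that

$$\sum_e a_e(D_eu)^2\,(z_{e^+}^2+z_{e^-}^2)\le[u]_v^2\,\|z\|_v^2\qquad\text{for all }z\in V. \tag{7}$$

Being a supremum of seminorms, $[\,\cdot\,]_v$ is a seminorm. It will play the role that $\beta$ has in (2).

**Lemma 1.** Let $\gamma_P\ge c_P$. Suppose that $Ar+\gamma r=f$ on $R_h$, that $|f_P|\le c_PM$, and that $|r|\le M$ on $\partial R_h$. Then $|r|\le M$ everywhere and $[r]_v\le M$.

**Proof.** If $\max r>M$, the maximum is attained at an interior point $P$. There $(Ar)_P\ge0$, so $\gamma_Pr_P\le c_PM$, a contradiction. The same argument applies to $-r$.

Take $M'>M$ and put

$$\phi=M'^2-r^2>0,\qquad \Gamma_P=h^{-2}\sum_{Q\sim P}a_{\{P,Q\}}(r_P-r_Q)^2 .$$

Since $r_P^2-r_Q^2=2r_P(r_P-r_Q)-(r_P-r_Q)^2$, we have $A\phi=\Gamma-2rAr$. Therefore

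$$(A\phi+C\phi)_P=\Gamma_P-2r_Pf_P+2\gamma_Pr_P^2+c_P(M'^2-r_P^2)\ge\Gamma_P+c_P(M-|r_P|)^2\ge\Gamma_P .$$

Take the inner product with $z^2/\phi$, where $z\in V$. The identity

$$(\phi_P-\phi_Q)\Big(\frac{z_P^2}{\phi_P}-\frac{z_Q^2}{\phi_Q}\Big)=(z_P-z_Q)^2-\phi_P\phi_Q\Big(\frac{z_P}{\phi_P}-\frac{z_Q}{\phi_Q}\Big)^2$$

gives $\langle\Gamma,z^2/\phi\rangle\le\|z\|_v^2$. As $\phi\le M'^2$, it follows that $\langle\Gamma,z^2\rangle\le M'^2\|z\|_v^2$. The left side equals the sum in (7) with $u=r$. Let $M'\to M$. ♯

The next lemma is needed only for nonconstant $k$ in Definition 1.

**Lemma 2.** Let $\gamma_P\ge c$, let $k$ be a grid function, and let $r\in V$ solve $A(k+r)+\gamma r=0$ on $R_h$. Then $[k+r]_v\le\ell\,\beta(k)$.

**Proof.** If $\beta(k)=0$, then $r=0$ and the claim is trivial. Otherwise put $\lambda=\beta(k)\sqrt{\sigma_{\max}/c}$ and $b=c/\sigma_{\min}$. We first prove

$$m:=\max|r|\le\lambda(3+\log_+b). \tag{8}$$

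For $t\ge0$ let

$$w=(r-t)_+\in V,\qquad \mu=h^2\,\#\{P\in R_h:r_P>t\},\qquad X^2=\sum_e a_e(D_ew)^2 .$$

At most $4\mu/h^2$ edges have $D_ew\ne0$. Test the equation with $w$, and use $D_er\,D_ew\ge(D_ew)^2$ and $rw\ge w^2$. We obtain

$$X^2+c\|w\|_h^2\le-\sum_e a_eD_ek\,D_ew\le2\lambda\sqrt{c\mu}\,X .$$

Hence $X\le2\lambda\sqrt{c\mu}$ and $\|w\|_h\le\lambda\sqrt\mu$.

Each value of $w$ is at most half the sum of $|D_ew|$ along its row, and likewise along its column. Multiplying the two bounds and summing gives $\sum_Pw_P^2\le\frac1{16}\big(\sum_e|D_ew|\big)^2$. By the Cauchy–Schwarz inequality,

$$\|w\|_h^2\le\frac{\mu X^2}{4\sigma_{\min}}\le\lambda^2b\mu^2 .$$

Define $U(t)=b\lambda^{-1}h^2\sum_Pw_P$. Since $h^2\sum_P w_P\le\sqrt\mu\,\|w\|_h$, the two bounds for $\|w\|_h$ give

$$U\le\min\{b\mu,(b\mu)^{3/2}\}.$$

The function $U$ is continuous and piecewise linear, with $-\lambda U'=b\mu\ge\max\{U,U^{2/3}\}$. It is positive for $0\le t<\max r$, and $U(0)\le b$ because $\mu<1$. Thus

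$$\max r\le\lambda\int_0^{b}\frac{dU}{\max\{U,U^{2/3}\}}\le\lambda(3+\log_+b).$$

Changing the signs of $k$ and $r$ completes the proof of (8).

Now let $y=k+r$ and $z\in V$, and put

$$\zeta_e=z_{e^+}^2+z_{e^-}^2,\qquad Z^2=\sum_ea_e(D_ey)^2\zeta_e .$$

Testing the equation with $rz^2$ gives $\sum_e a_eD_ey\,D_e(rz^2)\le0$. Moreover,

$$2D_e(rz^2)=(D_ey-D_ek)\,\zeta_e+(r_{e^+}+r_{e^-})(z_{e^+}+z_{e^-})\,D_ez .$$

Since $|z_{e^+}+z_{e^-}|\le\sqrt{2\zeta_e}$, the Cauchy–Schwarz inequality yields

$$Z\le\Big(\sum_ea_e(D_ek)^2\zeta_e\Big)^{1/2}+2\sqrt2\,m\|z\|_v\le(2\lambda+2\sqrt2\,m)\|z\|_v .$$

By (8), the last factor in parentheses is at most $\lambda(11+3\log_+b)=\ell\beta(k)$. ♯

**Proposition 1.** For every $v\in V$,

$$\max|Tv|\le M(0),\qquad [Tv]_v\le\mathcal M. \tag{9}$$

**Proof.** Let $u=Tv$, and let $k$ be any grid function. By (ii), $g(P,u_P)-g(P,k_P)=\gamma_P(u_P-k_P)$ for some $\gamma_P\ge c_P$. Let $r\in V$ solve $A(k+r)+\gamma r=0$. Then $r_1=u-k-r$ satisfies

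$$Ar_1+\gamma r_1=s-G(k)\ \text{ on }R_h,\qquad r_1=-k\ \text{ on }\partial R_h .$$

Lemmas 1 and 2 give $[u]_v\le[r_1]_v+[k+r]_v\le M(k)+\ell\beta(k)$. For $k=0$ we have $r_1=u$, and Lemma 1 gives the first bound in (9). ♯

## 4 Convergence of the lagged diffusivity iteration

Given $u^{(0)}\in V$ and positive tolerances $\varepsilon_\nu\to0$, the iteration accepts as $u^{(\nu+1)}$ any element of $V$ such that

$$\|A(u^{(\nu)})u^{(\nu+1)}+G(u^{(\nu+1)})-s\|\le\varepsilon_{\nu+1}. \tag{10}$$

The *exact iteration* is $u^{(\nu+1)}=Tu^{(\nu)}$. We put

$$q=\frac{L\mathcal M}{\sqrt{1+\tau}},\qquad \tau=\frac{c}{c+8\sigma_{\max}h^{-2}}>0 .$$

**Lemma 3.** For all $v,w\in V$,

$$\|Tv-Tw\|_v\le q\,\|v-w\|_w \tag{11}$$

and

$$\|Tv-Tw\|_h\le\frac{\Lambda\,\beta(Tw)}{\sqrt{2c\,\sigma_{\min}}}\,\|v-w\|_h. \tag{12}$$

**Proof.** The difference $\xi=Tv-Tw$ satisfies

$$A(v)\xi+G(Tv)-G(Tw)=(A(w)-A(v))Tw .$$

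Put $X^2=\sum_ea_e(v)(D_e\xi)^2$, $W=\langle C\xi,\xi\rangle$ and

$$B^2=\sum_e\frac{(a_e(w)-a_e(v))^2}{a_e(v)}\,(D_eTw)^2 .$$

Testing with $\xi$ gives $X^2+W\le BX$. Consequently

$$X^2+2W\le B^2,\qquad 4W\le B^2. \tag{13}$$

By (5), the quotient in $B^2$ is at most $L^2a_e(w)(v-w)_{e^+}^2$. The weight left over is $a_e(w)$, the coefficient of the equation solved by $Tw$. So (7) and (9) apply and give

$$B\le L\mathcal M\,\|v-w\|_w .$$

Also $X^2\le8\sigma_{\max}h^{-2}W/c$, which means $W\ge\tau\|\xi\|_v^2$. The first inequality in (13) now proves (11).

Each interior point is the end $e^+$ of exactly two edges. Hence (i) gives $B^2\le2\Lambda^2\beta(Tw)^2\sigma_{\min}^{-1}\|v-w\|_h^2$. The second inequality in (13) proves (12). ♯

**Theorem 1.** Let Conditions (i)–(ii) hold, and assume at least one of the following:

- (a) $L\mathcal M\le1$;
- (b) inequality (2) holds with $\beta=\beta(u^*)$ for some solution $u^*$ of (1).

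Then (1) has exactly one solution $u^*\in V$. For every $u^{(0)}\in V$, every sequence satisfying (10) with $\varepsilon_\nu\to0$ converges to $u^*$.

In case (a) we have $q<1$ and, with $\varepsilon_0=\|F(u^{(0)})\|$,

$$\|u^{(\nu)}-u^*\|_{u^*}\le\frac{(1+\sqrt\kappa)^2}{1-q^2}\,\frac{h}{\sqrt c}\,\sum_{j=0}^{\nu}q^{\nu-j}\varepsilon_j. \tag{14}$$

In case (b), with $q_*=\Lambda\beta/\sqrt{2c\sigma_{\min}}<1$,

$$\|u^{(\nu)}-u^*\|_h\le q_*^{\nu}\,\|u^{(0)}-u^*\|_h+\frac hc\sum_{j=1}^{\nu}q_*^{\nu-j}\varepsilon_j. \tag{15}$$

**Proof.** By (11), $T$ is continuous. By (9), it maps $V$ into a bounded cube. Brouwer's theorem therefore gives a solution $u^*$.

For $u,v\in V$, subtract from $A(v)u+G(u)-s$ the equation satisfied by $Tv$, and test with $u-Tv$. This gives

$$\|u-Tv\|_v\le\frac h{\sqrt c}\,\|A(v)u+G(u)-s\|. \tag{16}$$

Thus $u^{(\nu+1)}=Tu^{(\nu)}+\eta^{(\nu+1)}$, with $\|\eta^{(\nu+1)}\|_{u^{(\nu)}}\le h\varepsilon_{\nu+1}/\sqrt c$.

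*Case (a).* Here $q<1$ because $\tau>0$. Define $\rho(v)=\|Tv-v\|_v$. Apply (11) to the pairs $(v,u^*)$ and $(u^*,v)$. With the triangle inequality, we get

$$\|v-u^*\|_v\le\rho(v)+q\|v-u^*\|_{u^*},\qquad \|v-u^*\|_{u^*}\le\sqrt\kappa\,\rho(v)+q\|v-u^*\|_v .$$

Substituting the first inequality into the second,

$$\|v-u^*\|_{u^*}\le\frac{1+\sqrt\kappa}{1-q^2}\,\rho(v)\qquad(v\in V). \tag{17}$$

Since $\rho$ vanishes at every solution, the solution is unique.

Next, apply (11) with $v=u^{(\nu+1)}$ and $w=u^{(\nu)}$:

$$\begin{aligned}
\rho(u^{(\nu+1)})&\le\|Tu^{(\nu+1)}-Tu^{(\nu)}\|_{u^{(\nu+1)}}+\|\eta^{(\nu+1)}\|_{u^{(\nu+1)}}\\
&\le q\,\|u^{(\nu+1)}-u^{(\nu)}\|_{u^{(\nu)}}+\sqrt\kappa\,\|\eta^{(\nu+1)}\|_{u^{(\nu)}}\\
&\le q\,\rho(u^{(\nu)})+(1+\sqrt\kappa)\,h\varepsilon_{\nu+1}/\sqrt c .
\end{aligned}$$

By (16), $\rho(u^{(0)})\le h\varepsilon_0/\sqrt c$. Induction and (17) give (14).

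*Case (b).* Inequality (12) with $w=u^*$ reads $\|Tv-u^*\|_h\le q_*\|v-u^*\|_h$. This gives uniqueness. Together with $\|\eta^{(\nu)}\|_h\le h\varepsilon_\nu/c$, it gives (15).

In both cases the right sides tend to zero, since the factor is less than $1$ and $\varepsilon_\nu\to0$. ♯

**Remark.** Case (b) is the theorem of [2] without the hypotheses on the iterates. Its proof is the usual energy argument, as in [6], and the main contribution is case (a). When $L\mathcal M<1$, one may replace $q$ in (14) by $L\mathcal M$. In particular, strict inequality in (3), with the maximum taken as a supremum over $R$, gives a convergence factor independent of $h$.

Nonconstant choices of $k$ allow data of arbitrary amplitude.

**Corollary 1.** Let $\sigma=\alpha\tilde\sigma$ with $\alpha>0$, where $\tilde\sigma$ and $g$ satisfy (i)–(ii) and $s$ is bounded. Put

$$M_*=\inf_k\,\max\Big\{\sup_{P\in R}\frac{|s(P)-g(P,k(P))|}{c_P},\ \sup_{\partial R}|k|\Big\},$$

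the infimum being over Lipschitz functions on $\bar R$. If $LM_*<\bar q<1$, there is $\alpha_0>0$ such that Theorem 1(a) applies with $q\le\bar q$ for all $\alpha\le\alpha_0$ and all $h$. Moreover:

1. If $g$ and $s$ are continuous up to $\partial R$ and $s=g(\cdot,0)$ on $\partial R$, then $M_*=0$. In this case $L$ is unrestricted.
2. If $g(P,t)=c_Pt$, then $M_*\le J/2$. Here $J$ is the supremum over $P$ of the oscillation at $P$ of $s/c_P$, extended by zero outside the open square $R$.

**Proof.** The number $L$ does not depend on $\alpha$, and $\ell\to0$ as $\alpha\to0$. Fix a nearly optimal Lipschitz $k$. On every mesh, $\beta(k)$ is at most its Lipschitz constant. This proves the first assertion.

In case 1, define $u_0$ by $g(P,u_0(P))=s(P)$. It vanishes on $\partial R$. It is continuous, because

$$c\,|u_0(P)-u_0(Q)|\le|g(Q,u_0(P))-s(Q)|\to0\quad\text{as }Q\to P .$$

Uniform Lipschitz approximations of $u_0$ give $M_*=0$.

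In case 2, let $\eta>0$. Cover $\bar R$ by finitely many open discs on which the extended function oscillates by less than $J+\eta$. Combine the midpoints of its ranges on these discs by a Lipschitz partition of unity. The resulting $k$ differs from the extended function by at most $(J+\eta)/2$ on $\bar R$. ♯

## 5 Sharpness of the condition

**Theorem 2.** Let $N\ge4$ and $\theta>0$. Each of the following occurs for some data satisfying (i)–(ii), with $g(P,t)=c_Pt$, $L=\theta$ and $M(0)=1$, so that $L\mathcal M\le\theta$.

1. If $\theta>1$: system (1) has at least three solutions.
2. If $\theta>1$: system (1) has exactly one solution, but the exact iteration has an attracting cycle of period two. It therefore fails to converge from a nonempty open set of initial vectors.
3. If $\theta\le1$: the spectral radius of $T'(u^*)$ is as close to $\theta$ as we please, and the left side of (2) is as large as we please.

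**Proof.** Let $\varsigma(t)=\exp(\operatorname{arsinh}\theta t)$ for $|t|\le2$, continued by constants. Since

$$2\Big|\sinh\frac{x-y}2\Big|\le|\sinh x-\sinh y|,$$

the function $\varsigma$ satisfies (5) with $L=\theta$. This constant is least because $\varsigma'(0)/\varsigma(0)=\theta$.

Label mesh points by their indices. Put

$$P_1=(2,4),\qquad P_2=(4,2),\qquad S=\{P_1,(3,4),(3,3),(4,3),P_2\}.$$

For small $\delta>0$, define the data as follows, and extend them as piecewise constant functions of position.

- $\sigma(P_1,t)=\varsigma(\pm t)$ and $\sigma(P_2,t)=\varsigma(\mp t)$.
- $\sigma=1/\delta$ at $(3,4)$ and $(4,3)$, and $\sigma=\delta$ at all other points.
- $c_P=\delta$ on $S$, and $c_P=1/\delta$ elsewhere.
- $s=Cf$, where $f=1$ at $(1,4)$ and $(2,3)$, $f=-1$ at $(3,2)$ and $(4,1)$, and $f=0$ elsewhere.

Then $L=\theta$ and $M(0)=1$. The four edges of weight $1/\delta$ form a path through $S$. Two edges of weight $\sigma_1=\sigma(P_1,v_{P_1})$ join $P_1$ to the points where $f=1$. Two edges of weight $\sigma_2=\sigma(P_2,v_{P_2})$ join $P_2$ to the points where $f=-1$.

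Write

$$A(v)+C=\delta^{-1}B_1+B_0(v)+\delta B_2 .$$

The matrix $B_1$ is positive semidefinite, and its kernel is spanned by the indicator vector $\chi$ of $S$. Also

$$\chi^TB_0\chi=2h^{-2}(\sigma_1+\sigma_2),\qquad \chi^TB_0f=-2h^{-2}(\sigma_1-\sigma_2).$$

Apply block inversion with respect to $\chi$ and its orthogonal complement. It shows that $(A(v)+C)^{-1}$ extends smoothly in $(\delta,\sigma_1,\sigma_2)$ to $\delta=0$, with value $\chi\chi^T/(\chi^TB_0\chi)$.

Since $f$ vanishes on $S$, the vector $A(v)f$ is affine in $\delta$, with value $B_0f$ at $\delta=0$. Therefore $T_\delta v=f-(A(v)+C)^{-1}A(v)f$ converges as $\delta\to0$, in $C^1$ on the cube $\max|v|\le3/2$, to

$$T_0v=f+\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\,\chi .$$

The range of $T_0$ lies in the line $\{f+t\chi\}$. For $|t|\le3/2$,

$$T_0(f+t\chi)=f\pm\psi(t)\chi,\qquad \psi(t)=\frac{\theta t}{\sqrt{1+\theta^2t^2}} .$$

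At such a point the eigenvalues of $T_0'$ are $\pm\psi'(t)$ and $0$. We have $\psi'(0)=\theta$. If $\theta>1$ and $t_0=\sqrt{1-\theta^{-2}}$, then $\psi(t_0)=t_0$ and $\psi'(t_0)=\theta^{-2}$.

*Upper signs, $\theta>1$.* The fixed points $t=0,\,t_0,\,-t_0$ are nondegenerate. By the implicit function theorem they persist for small $\delta$. This proves assertion 1.

*Lower signs.* The only fixed point of $T_0$ is $f$, and it is nondegenerate, with eigenvalue $-\theta$. By (9), all fixed points of $T_\delta$ lie in the cube $\max|v|\le1$, so they can accumulate only at $f$ as $\delta\to0$. Hence for small $\delta$ there is exactly one, $u^*$. It tends to $f$, and the spectral radius of $T_\delta'(u^*)$ tends to $\theta$.

If $\theta>1$, then $f+t_0\chi$ is a fixed point of $T_0^2$ with eigenvalues $\theta^{-4}$ and $0$. It persists as an attracting fixed point of $T_\delta^2$ different from $u^*$. This proves assertion 2.

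Finally, for small $\delta$ we have $c\le\delta$, $\sigma_{\min}\le\delta$, $\Lambda\ge\theta$ and $\beta(u^*)\ge1/(2h)$. So the left side of (2) tends to infinity, which completes assertion 3. ♯

Thus, on each mesh with $N\ge4$, the iteration converges for all data with $L\,M(0)\le\theta$ if and only if $\theta\le1$. The examples depend on the mesh and use a variable $c_P$. We do not claim optimality for constant $c_P$, for fixed data as $h\to0$, or for the constants in $\ell$.

## 6 The continuous problem

Now let $R\subset\mathbb R^d$, $d\ge2$, be any bounded open set, and let $\sigma$, $g$ and $c(x)=c_x$ be measurable in $x$. We assume (i) and (ii), except that only $c(x)\ge0$ is required. We also assume that $g$ is bounded for bounded $u$, and that $s\in L^p(R)$ with $p>d/2$.

We use Stampacchia's estimate ([10]; see also [3, Theorem 8.16]). There is $K=K(d,p,|R|)$ with the following property. If $a\ge\sigma_{\min}$ is bounded and measurable and $0\le f\in L^p$, then the solution $w\in H_0^1$ of $-\operatorname{div}(a\nabla w)=f$ satisfies $0\le w\le K\|f\|_p/\sigma_{\min}$.

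**Theorem 3.** Under these assumptions, suppose that

$$|s-g(\cdot,k)|\le cM+f$$

for some constants $k,M$ with $|k|\le M$ and some $0\le f\in L^p$. Put $m=K\|f\|_p/\sigma_{\min}$ and

$$q=\frac2\pi LM\quad\text{if }f=0,\qquad q=L(M+2m)\quad\text{otherwise}.$$

If $q<1$, then (4) has exactly one bounded weak solution. From every $u^{(0)}\in H_0^1$, the exact iteration converges to it in $H_0^1$, with error $O(q^\nu)$ for $\nu\ge1$.

**Proof.** Fix $v\in H_0^1$, put $a=\sigma(\cdot,v)$, and let $w$ be as above. Define

$$\|z\|_v^2=\int a|\nabla z|^2+cz^2 .$$

Since $c$ is bounded, these norms are equivalent to that of $H_0^1$, uniformly in $v$.

Continue $g$ by constants outside $|t-k|\le M+m$, and solve the lagged equation by convex minimization. Testing the equations for $u$ and $w$ with $(\pm(u-k)-M-w)_+$ shows that $r=u-k$ satisfies $|r|\le M+m$. So $u$ solves the original lagged equation. By monotonicity it is the only bounded solution, and we call it $Tv$.

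Let $z\in H_0^1\cap L^\infty$. Testing the equation for $w$ with $z^2/(w+\eta)$ and letting $\eta\downarrow0$ gives

$$\int fz^2\le m\int a|\nabla z|^2 .$$

Take $\omega>0$ with $\omega(M+m)<\pi/2$, and put $\Theta=\omega\tan(\omega r)$. Then $\nabla\Theta=(\omega^2+\Theta^2)\nabla u$. Testing the equation for $u$ with $\Theta z^2$ and completing the square, we find

$$\omega^2\int a|\nabla u|^2z^2-\int a|\nabla z|^2\le\int(s-g(\cdot,u))\,\Theta z^2\le\int\big(c(M-|r|)+f\big)|\Theta|z^2 .$$

We have $(M-|r|)|\Theta|\le1$, because $\omega(M-|r|)\le\pi/2-\omega|r|\le\cot(\omega|r|)$ when $r\neq 0$. Therefore

$$\omega^2\int a|\nabla u|^2z^2\le(1+m\|\Theta\|_\infty)\,\|z\|_v^2 .$$

If $f=0$, let $\omega\uparrow\pi/(2M)$. Otherwise take $\omega=\pi/(2M+4m)$, so that $\|\Theta\|_\infty\le\omega\cot(\omega m)\le1/m$, and use $8<\pi^2$. In both cases

$$L^2\int a|\nabla Tv|^2z^2\le q^2\|z\|_v^2 .$$

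By truncation, this extends to every $z\in H_0^1$.

The proof of Lemma 3, with integrals in place of sums, now gives (11) with the present $q$. Hence

$$\|u^{(\nu+1)}-u^{(\nu)}\|_{u^{(\nu)}}\le q^\nu\,\|u^{(1)}-u^{(0)}\|_{u^{(0)}} .$$

So the iterates converge at the stated rate. Their limit is a fixed point, since (11) makes $T$ continuous. For two fixed points $u$ and $\tilde u$, applying (11) twice gives $\|u-\tilde u\|_u\le q^2\|u-\tilde u\|_u$, so they coincide. ♯

For $g=0$, take $k=M=0$ and $f=|s|$. The condition becomes $2KL\|s\|_p<\sigma_{\min}$. In three dimensions this admits $s\in L^2$ and any contrast $\sigma_{\max}/\sigma_{\min}$. The corresponding small data result in [5, Remark 5] requires $s\in L^3$ and a bound on the contrast.

## References

[1] André N., Chipot M.: *Uniqueness and nonuniqueness for the approximation of quasilinear elliptic equations*, SIAM Journal on Numerical Analysis, 33 (1996), 1981–1994.

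[2] Galligani E.: *Lagged diffusivity fixed point iteration for solving steady-state reaction diffusion problems*, International Journal of Computer Mathematics, 89 (2012), 998–1016.

[3] Gilbarg D., Trudinger N.S.: Elliptic Partial Differential Equations of Second Order, Second Edition, Springer, Berlin, 1983.

[4] Keller M., Pinchover Y., Pogorzelski F.: *Criticality theory for Schrödinger operators on graphs*, Journal of Spectral Theory, 10 (2020), 73–114.

[5] Khrais M., Verfürth B.: *Adaptive iterative numerical homogenization for quasilinear nonmonotone elliptic PDE*, arXiv:2606.27256 (2026).

[6] List F., Radu F.A.: *A study on iterative methods for solving Richards' equation*, Computational Geosciences, 20 (2016), 341–353.

[7] Mezzadri F., Galligani E.: *A lagged diffusivity method for reaction-convection-diffusion equations with Dirichlet boundary conditions*, Applied Numerical Mathematics, 123 (2018), 300–319.

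[8] Meyer G.H.: *The numerical solution of quasilinear elliptic equations*, in: Numerical Solution of Systems of Nonlinear Algebraic Equations (G. Byrne, C.A. Hall eds.), Academic Press, New York, 1973, 27–61.

[9] Pollock S., Zhu Y.: *A matrix analysis approach to discrete comparison principles for nonmonotone PDE*, arXiv:1711.07506 (2017).

[10] Stampacchia G.: *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Annales de l'Institut Fourier, 15 (1965), 189–257.

[11] Stokke J.S., Mitra K., Storvik E., Both J.W., Radu F.A.: *An adaptive solution strategy for Richards' equation*, arXiv:2301.02055 (2023).
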